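# Robust Dynamic Vehicle Allocation with Uncertain Covariates: Nearly Tight Guarantees for Linear Decision Rules on Metric Networks with Fleet Return

Claude

*Autonomous unpublished manuscript*

Hao et al. (2020) showed that lifted linear decision rules solve a single-period robust vehicle allocation problem exactly, and left their multi-period performance open. We show that this performance is governed by the geometry of the city. Covariates follow a given scenario tree. Each demand is known only through its scenario-wise mean, variance bound and range, and demands may be arbitrarily dependent across regions and periods. We assume metric repositioning costs, one-period trips, instantaneous repositioning between periods, origin-based fares that cover an empty return trip, and a fleet that ends where it started. Let $D$ be the distortion of embedding the metric into random lines. The rules cost at most $3+2D$ times as much as the optimal dynamic policy, and at most $3+D$ times as much if every range contains the mean plus and minus the standard deviation bound. Every metric admits an instance of the latter kind with ratio exactly $D$. The guarantee is independent of the horizon, the fleet size and the tree. It is a constant for Euclidean or Manhattan distances in the plane, and $\Theta(\log N)$ for the worst $N$-region metric. Without fleet return it holds up to a one-time additive term, while approximating the optimal cost within $N^{1-\epsilon}$ becomes NP-hard.

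*Key words:* vehicle repositioning; distributionally robust optimization; covariate information; linear decision rule; metric embedding

## 1. Introduction

This paper concerns an operator who repeatedly repositions a fleet while both demand and its covariates, such as weather, unfold over time. Hao et al. (2020) solved the one-shot version of this problem. They group the covariates into scenarios, specify the marginal moments of demand in each scenario, and prove that a lifted linear decision rule (LDR) is optimal. They name the multi-period problem as an open direction and identify two obstacles. Demands and covariates are dependent over time, and the dynamic program has one state variable per region. LDRs still give a tractable model, but no guarantee was available for it.

There is reason to doubt that a guarantee exists. An optimal policy can learn the dependence structure from early demands, pool vehicles across destinations, and wait for imbalances to cancel. A rule that adds up separate responses to individual demands seems poorly suited to any of this.

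We prove that all of these advantages together are worth a factor that depends essentially only on the distances between regions. Our model has metric costs, one-period trips, instantaneous repositioning, origin-based fares that cover an empty return, and fleet return at the end of the horizon. Suppose each demand range contains the mean plus and minus the standard deviation bound. Then, for every metric,

$$D\ \le\ \sup_{\text{instances}}\ \frac{\text{cost of the best LDR}}{\text{cost of the optimal dynamic policy}}\ \le\ D+3,$$

where $D$ is the dominated $\ell_1$ distortion of the metric. For arbitrary ranges the upper bound is $2D+3$. With Euclidean distances in the plane, the two upper bounds are below $4.58$ and $6.15$. The same guarantees hold for a simple policy that restores covariate-dependent stock targets, computed by a second-order cone program (SOCP).

The proof rests on two demand processes. In the first, demands are independent over time, so the operator has nothing to learn. In the second, one hidden random "height map" of the city raises uphill demand and lowers downhill demand for the entire horizon, so imbalances never cancel. An explicit LDR pays for no more than these two effects. The distortion $D$ measures how well one random height map can tilt all routes at once.

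Section 6 examines the assumptions. It treats the problem without fleet return, unknown dependence among covariates, travel times, and fixed destination splits.

## 2. Literature Review

He et al. (2020) formulate distributionally robust repositioning and apply lifted LDRs, with optimality in special cases. Benjaafar et al. (2022) characterize optimal repositioning under a known distribution. Both require lost sales to be expensive relative to repositioning, and our Assumption 1 is of that type. Jiang et al. (2025) prove that base-stock repositioning is asymptotically optimal under i.i.d. demand when the network or the lost-sales cost is large. Banerjee et al. (2022) and Elmachtoub and Shi (2026) give guarantees for static policies in queueing models with known demand rates. Our guarantee is non-asymptotic and allows non-stationary demand with unknown dependence.

Lifted LDRs are due to Bertsimas et al. (2019), and scenario-wise ambiguity sets to Chen et al. (2020). Two-stage exactness results include Long et al. (2024) and Georghiou et al. (2026). Multistage exactness is known for scalar or lattice-structured robust problems (Bertsimas et al. 2010, Iancu et al. 2013), and for control problems with decomposable action sets and ambiguity sets (Murthy and Padmanabhan 2026). Theorem 2 shows that exactness fails in our problem. Foussoul and Goyal (2024) obtain a polylogarithmic approximation for a robust newsvendor on a metric, with uncorrelated demands and inventory that is consumed. We know of no earlier approximation ratio for LDRs in multi-period repositioning.

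We borrow three tools. The parameter $D$ was studied by Matoušek and Rabinovich (2001), building on Bourgain (1985). Turning a distortion into a hard flow instance by duality follows Linial et al. (1995). Splitting a threshold among comonotone variables goes back to Meilijson and Nádas (1979).

## 3. Dynamic Vehicle Allocation Problem

There are $N\ge2$ regions and $T$ periods, and vehicles are divisible. The initial stock is $S\in\mathbb R^N_+$, the fleet size is $K=\sum_iS_i$, and $\mathcal X=\{x\ge0:\sum_ix_i=K\}$. Moving an empty vehicle from $i$ to $j$ costs $w_{ij}$, where $w$ is a metric on $[N]=\{1,\dots,N\}$.

For an $N\times N$ matrix $f$, write $\langle w,f\rangle=\sum_{i,j}w_{ij}f_{ij}$, and let $(Bf)_i=\sum_j(f_{ji}-f_{ij})$ be the net inflow to region $i$. Note that $Bf^\top=-Bf$. Let $\mathrm{Lip}=\{\xi\in\mathbb R^N:|\xi_i-\xi_j|\le w_{ij}\ \forall i,j\}$. By linear programming duality, the least cost of a net change $d$ with $\sum_id_i=0$ is the norm

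$$\|d\|=\min\{\langle w,f\rangle:f\ge0,\ Bf=d\}=\max_{\xi\in\mathrm{Lip}}\xi'd. \tag{1}$$

In particular, $\|Bf\|\le\langle w,|f|\rangle$ for every matrix $f$.

Passengers request trips $(i,j)$ from a set $E\subseteq[N]\times[N]$. The operator starts with an empty move $f_0\ge0$. Period $t$ begins with stock $x_t$, after which its covariate information and its demands $z_t=(z_{ijt})$ are revealed. The operator assigns $c_{ijt}$ vehicles to each trip and loses $y_{ijt}$ requests. Served trips finish within the period. An empty move $f_t$ then prepares the next period. The matrices $z_t,c_t,y_t$ vanish outside $E$, and the constraints are

$$\begin{aligned}
&x_1=S+Bf_0,\qquad x_{t+1}=x_t+B(z_t-y_t+f_t),\qquad x_{T+1}=S,\\
&\textstyle\sum_jc_{ijt}\le x_{it},\qquad y_t\ge z_t-c_t,\qquad c_t,y_t,f_t\ge0 .
\end{aligned}\tag{2}$$

We call $x_{T+1}=S$ the *fleet return* condition. A request lost in region $i$ forfeits a fare $r_{it}>0$, so the total cost is

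$$C=C^{\rm move}+C^{\rm lost}=\sum_{t=0}^T\langle w,f_t\rangle+\sum_{t=1}^T\sum_{(i,j)\in E}r_{it}y_{ijt}.$$

**Assumption 1.** There is $\eta\in[0,1]$ such that $w_{ij}\le\eta r_{it}$ for all $(i,j)\in E$, in all periods and scenarios.

As in the single-period LDR formulation, (2) does not require $y_t\le z_t$. This is harmless. Any excess of $y_{ijt}$ over $z_{ijt}$ can be transferred to $f_{jit}$, which preserves (2) and does not increase the cost.

## 4. Robust Dynamic Allocation with Uncertain Covariates

### 4.1. Scenario-wise Ambiguity Set over Time

The covariate trajectory $\tilde v$ falls into one of $L$ scenarios $\Omega_l$, with known probabilities $p_l>0$. Information arrives through partitions $\mathcal H_0,\dots,\mathcal H_T$ of $[L]$. The partition $\mathcal H_0$ is trivial, and each partition refines the previous one. In period $t$ the operator learns which cell of $\mathcal H_t$ contains the scenario. Any finite scenario tree can be written this way. An array indexed by $l$ is *$t$-adapted* if it is constant on the cells of $\mathcal H_t$.

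Let $\mathcal F^l_{ijt}$ be the set of laws on $[a^l_{ijt},b^l_{ijt}]$ with mean $\mu^l_{ijt}$ and variance at most $(\sigma^l_{ijt})^2$, where $0\le a\le\mu\le b<\infty$. These parameters and the fares $r^l_{it}$ are $t$-adapted. The ambiguity set is that of Hao et al. (2020), with demands stacked over time:

$$\bar{\mathbb F}=\left\{\mathbb Q:\ \mathbb Q(\tilde v\in\Omega_l)=p_l,\ \ \mathrm{law}(\tilde z_{ijt}\mid\tilde v\in\Omega_l)\in\mathcal F^l_{ijt}\ \ \forall\, l,\ t,\ (i,j)\in E\right\}.$$

A *policy* chooses $(c_t,y_t,f_t)$ as a measurable function of $z_1,\dots,z_t$ and the current cell of $\mathcal H_t$, subject to (2). The benchmark is

$$Z^*=\inf_{\text{policies}}\ \sup_{\mathbb Q\in\bar{\mathbb F}}\mathbb E_{\mathbb Q}[C].$$

Expected total demand revenue is constant over $\bar{\mathbb F}$, so minimizing this cost is the same as maximizing worst-case expected profit. All our ratios refer to cost.

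### 4.2. Two Sources of Cost

For a single demand, with indices suppressed, define

$$\lambda(c)=\max_{\mathcal F}\mathbb E(\tilde z-c)^+,\qquad M=\max_{\mathcal F}\mathbb E|\tilde z-\mu|=2\lambda(\mu),\qquad h=\min\{\sigma,\ \mu-a,\ b-\mu\}.$$

Its lifted support set is $\mathcal W=\{(z,u):a\le z\le b,\ u\ge(z-\mu)^2\}$. Put $\kappa=1$ if $[\mu-\sigma,\mu+\sigma]\subseteq[a,b]$ for every demand and scenario, and $\kappa=2$ otherwise.

The least fare loss in a period with stock $x$ is $\ell^l_t(x,z)=\sum_ir^l_{it}(\sum_jz_{ij}-x_i)^+$. Let $\Lambda^l_t(x)$ be its largest expectation over joint laws with marginals in the sets $\mathcal F^l_{ijt}$. The following single-period facts are essentially known.

**Lemma 1.**

*(a) $\lambda(c)$ is the infimum of $y(\mu,\sigma^2)$ over affine functions $y$ with $y(z,u)\ge(z-c)^+$ on $\mathcal W$.*

*(b) For $x\ge0$, $\ \Lambda^l_t(x)=\min\{\sum_{E}r^l_{it}\lambda^l_{ijt}(c_{ij}):c\ge0,\ \sum_jc_{ij}\le x_i\ \forall i\}$.*

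*(c) $M\le\kappa h$.*

*Proof.* See Appendix A.1.

The first source of cost is captured by a *planning problem* that chains single-period models along the tree:

$$Z^{\rm P}=\min\ \|x_1-S\|+\sum_lp_l\sum_{t=1}^T\Big(\|x^l_{t+1}-x^l_t-B\mu^l_t\|+(1+\eta)\Lambda^l_t(x^l_t)\Big). \tag{3}$$

The minimum is over $(t-1)$-adapted targets $x^l_t\in\mathcal X$, with $x^l_{T+1}=S$. By Lemma 1, this is an SOCP of size $O(N^2LT)$.

The second source is the distance-weighted variability of demand,

$$V=\sum_lp_l\sum_{t=1}^T\sum_{(i,j)\in E}w_{ij}M^l_{ijt}.$$

**Example 1.** Take two well-stocked regions at distance one and a single scenario. In every period, demand from region 2 to region 1 equals one. Demand in the other direction lies in $[0,2]$, with $\mu=\sigma=1$. Then $Z^{\rm P}=0$ and $V=T$. If demands are independent over time, rebalancing once at the end costs at most $\sqrt T$ in expectation. If a single coin sets the random demand to $0$ or $2$ for all periods, every policy pays at least $T$.

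On a network, one hidden variable has to play the role of this coin for all routes together. Define $D=D(w)$ by

$$\frac1D=\max_{\text{random }\tilde\xi\in\mathrm{Lip}}\ \min_{i\ne j}\frac{\mathbb E|\tilde\xi_i-\tilde\xi_j|}{w_{ij}}. \tag{4}$$

**Proposition 1.** *Under Assumption 1, $Z^{\rm P}\le(1+2\eta)Z^*$ and $V\le\kappa DZ^*$.*

*Proof.* See Appendix A.2.

Each bound comes from one fixed distribution. Both therefore hold even against an operator who is told the true distribution.

## 5. Solution Approach

### 5.1. Linear Decision Rule Approximation

An LDR specifies, for each cell of $\mathcal H_t$, the decisions $(c_t,y_t,f_t)$ as affine functions of the pairs $(z_{ijs},u_{ijs})$ with $s\le t$. In each scenario it must satisfy (2) on the product of the sets $\mathcal W$.

Its cost $C^l(z,u)$ in scenario $l$ is affine and nonnegative on that product, and is therefore nondecreasing in $u$. The worst-case expected cost over the lifted ambiguity set is thus $\sum_lp_lC^l(\mu^l,(\sigma^l)^2)$. Let $Z^{\rm LDR}$ be the infimum of this quantity over all LDRs. It is the value of a polynomial-size SOCP (Bertsimas et al. 2019). Substituting $u=(z-\mu)^2$ turns an LDR into a policy, so $Z^*\le Z^{\rm LDR}$.

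A *target policy* is specified by $(t-1)$-adapted stocks $x_t^l$. It serves as many requests as it can, in any order, and then moves to the next target at least cost.

**Proposition 2.** *Under Assumption 1, $Z^{\rm LDR}\le Z^{\rm P}+V$. The target policy given by a solution of (3) also has worst-case expected cost at most $Z^{\rm P}+V$.*

*Proof.* See Appendix A.3.

Combining Propositions 1 and 2 gives the main result.

**Theorem 1.** *In model (2) under Assumption 1, for every metric, horizon, fleet and scenario tree,*

$$Z^*\le Z^{\rm LDR}\le Z^{\rm P}+V\le(1+2\eta+\kappa D)\,Z^*.$$

*The target policy given by (3) has the same guarantee.*

Neither policy needs to know $D$ or the embedding. Table 1 lists the resulting bounds. The first four rows follow by inserting the stated function in (4). The last row is Bourgain's embedding (Bourgain 1985, Linial et al. 1995, Matoušek and Rabinovich 2001).

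**Table 1. Guarantees Valid for All $\eta\le1$**

| Metric | Random function $\tilde\xi$ | Bound on $D$ | $\kappa=1$ | $\kappa=2$ |
|---|---|---|---|---|
| Line | Position | $1$ | $4$ | $5$ |
| Euclidean plane | Projection on a uniform direction | $\pi/2$ | $4.58$ | $6.15$ |
| Manhattan plane | First coordinate $\pm$ second | $2$ | $5$ | $7$ |
| All distances one | Independent fair bits | $2$ | $5$ | $7$ |
| Arbitrary | Distance to a random subset | $O(\log N)$ | $O(\log N)$ | $O(\log N)$ |

If road costs lie between Euclidean distance and $\varphi$ times that distance, then $D\le\varphi\pi/2$.

If every trip ends in its region of origin, then $\eta=0$ and $V=0$. Propositions 1 and 2 then give $Z^{\rm LDR}=Z^*$ for every horizon and tree. This is a multi-period counterpart of the exactness result of Hao et al. (2020).

Theorem 1 also shows where covariates matter. Within the stated factor, the optimal dynamic cost is $Z^{\rm P}+V$. Covariates enter $Z^{\rm P}$ through the targets and the shortage terms. For $\kappa=1$ they enter $V$ through conditional standard deviations weighted by trip length, an effect that is absent from the single-period model.

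### 5.2. Necessity of the Distortion

Call a policy *separable* if each of its decisions is a sum of arbitrary functions of individual demands. This class includes LDRs and all rules obtained by lifting each demand separately.

**Theorem 2.** *For every metric $w$ and every $\eta\in(0,1]$, there is an instance of (2) satisfying Assumption 1, with $L=1$ and $\kappa=1$, in which $Z^*=1/D$ and $Z^{\rm LDR}=1$. In this instance, every separable policy and every target policy has worst-case expected cost at least $1$.*

*Proof.* See Appendix A.4.

For $\kappa=1$, the worst-case ratio on a given metric therefore lies in $[D,\ D+1+2\eta]$. The parameter $D$ is at least the $\ell_1$ distortion of $w$, which is $\Omega(\log N)$ for constant-degree expanders (Linial et al. 1995). The worst ratio over $N$-region metrics is thus $\Theta(\log N)$.

## 6. Extensions

### 6.1. Removing Fleet Return

A subscript "free" denotes the problem without the constraint $x_{T+1}=S$. Let $w_{\max}$ and $w_{\min}$ be the largest and smallest positive distances.

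**Proposition 3.** *Suppose Assumption 1 holds.*

*(a) $Z^{\rm LDR}_{\rm free}\le(1+2\eta+\kappa D)(Z^*_{\rm free}+Kw_{\max})$.*

*(b) For every $\epsilon>0$, approximating $Z^*_{\rm free}$ within a factor $N^{1-\epsilon}$ is NP-hard, even on a line with $T=2$ and $L=\kappa=1$.*

*Proof.* See Appendix A.5.

The additive term does not grow with $T$, so it disappears from the long-run average cost. Part (b) shows that it cannot simply be deleted from any efficiently computable bound, unless P = NP. With fleet return, the same class of instances has ratio at most four.

### 6.2. Unknown Dependence among Covariates

A scenario tree may be unavailable. Suppose instead that fares are constant over periods and scenarios, and that each pair $(\tilde z_t,\tilde v_t)$ is only known to follow some law in one fixed single-period scenario-wise set $\mathbb F_1$. Both demands and covariates may be arbitrarily dependent over time. The operator observes $(z_t,v_t)$ in period $t$, and $Z^*$ is redefined accordingly. Consider the single-period problem

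$$Z^1=\min_{x\in\mathcal X}\ 2\|x-S\|+(1+\eta)\,T\max_{\mathbb P\in\mathbb F_1}\mathbb E_{\mathbb P}\,\ell(x,\tilde z). \tag{5}$$

**Proposition 4.** *In this stationary model, with Assumption 1 and fleet return, using a solution of (5) as the target in every period costs at most $(3+2\eta)Z^*\le5Z^*$ on every metric.*

*Proof.* See Appendix A.6.

Problem (5) has the form of the model of Hao et al. (2020), with the allocation cost spread over the horizon. In a stationary environment, repeating the single-period solution is therefore a constant-factor policy.

### 6.3. Travel Times and Destination Splits

Now let loaded and empty journeys from $i$ to $j$ take an integer number $\tau_{ij}\ge1$ of periods, and let fares $r_{ijt}$ depend on the destination. The departures in period $t$ are $g_t=z_t-y_t+f_t$. Replace (2) by $y_t,f_t,g_t\ge0$ and

$$\sum_j\sum_{s\le t}g_{ijs}\le S_i+\sum_j\sum_{s\le t-\tau_{ji}}g_{jis}\quad\forall i,t,\qquad B\Big(\sum_{t=1}^Tg_t+f_{T+1}\Big)=0. \tag{6}$$

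There is no initial move $f_0$, and the final return $f_{T+1}\ge0$ costs $\langle w,f_{T+1}\rangle$.

**Proposition 5.** *In model (6), suppose $w_{ij}\le r^l_{ijt}\le Rw_{ij}$ on $E$ for all $t$ and $l$. Then $Z^{\rm LDR}\le\big(1+\tfrac12(R+1)\kappa D\big)Z^*$, whatever the travel times.*

*Proof.* See Appendix A.7.

Unlike Theorem 1, this bound grows with the ratio of fare to driving cost.

Finally, return to (2), but suppose as in He et al. (2020) that each region has a single demand $z_{it}$. A known $t$-adapted fraction $\alpha_{ijt}$ of the served demand travels to region $j$.

**Proposition 6.** *If $\sum_j\alpha_{ijt}w_{ij}\le\eta r_{it}$ throughout, with $\eta\le1$, then Theorem 1 holds for this model with $D$ replaced by $O(\log N\cdot\log(2w_{\max}/w_{\min}))$.*

*Proof.* See Appendix A.8.

## 7. Conclusion

Under the assumptions of Section 3, the optimal robust dynamic cost is approximated by a planning problem on the covariate tree plus an explicit variability term. LDRs attain this approximation. Their worst-case ratio is of the order of the dominated $\ell_1$ distortion of the road metric, which is bounded for Euclidean and Manhattan cities.

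Three questions remain open. First, we have not located the exact ratio within $[D,D+3]$ for $\kappa=1$. Second, our running time is polynomial in the size of the scenario tree, which can be exponential in $T$ for a Markov covariate process. Third, we do not know whether some efficient non-separable policy achieves a constant ratio on every metric when demand is non-stationary.

## Appendix A: Proofs

We use the minimax theorem of Sion (1958): minimum and maximum can be interchanged for a continuous convex–concave function on a product of compact convex sets. All sets of demand laws below are convex and weakly compact, because the supports are bounded.

### A.1. Proof of Lemma 1

(a) For $(m,s)\in\mathcal W$, let $\psi(m,s)$ be the maximum of $\mathbb E(\tilde z-c)^+$ over laws on $[a,b]$ with $\mathbb E\tilde z=m$ and $\mathbb E(\tilde z-\mu)^2\le s$. The point mass at $m$ is feasible, so $\psi(m,s)\ge(m-c)^+$.

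Mixing laws shows that $\psi$ is concave, and weak compactness shows that it is upper semicontinuous. Hence $\psi$ is the infimum of its affine majorants. Since $\psi(\mu,\sigma^2)=\lambda(c)$, the infimum in (a) is at most $\lambda(c)$.

Conversely, an affine majorant of $(z-c)^+$ on $\mathcal W$ is nondecreasing in $u$. Taking expectations at $u=(\tilde z-\mu)^2$ gives $y(\mu,\sigma^2)\ge\lambda(c)$.

(b) For any feasible $c$, we have $(\sum_jz_{ij}-x_i)^+\le\sum_j(z_{ij}-c_{ij})^+$. This proves "$\le$".

For the converse, the minimax theorem gives marginal laws for which the right side of (b) equals $\min_c\sum_Er_i\mathbb E(\tilde z_{ij}-c_{ij})^+$. Couple these marginals by evaluating their quantile functions at one uniform random variable. For each origin $i$, the vector $(\tilde z_{ij})_j$ then ranges over a chain of nonnegative vectors in the coordinatewise order.

Let $c^-$ be the coordinatewise supremum of zero and the chain points with sum at most $x_i$. Because the points form a chain, $c^-$ has sum at most $x_i$. If no chain point has sum above $x_i$, take $(c_{ij})_j=c^-$.

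Otherwise, let $c^+$ be the infimum of the chain points with sum above $x_i$. Then $c^-\le c^+$, and $c^+$ has sum at least $x_i$. Take $(c_{ij})_j$ on the segment $[c^-,c^+]$ with sum exactly $x_i$.

In either case, chain points with sum at most $x_i$ lie below this vector, and all others lie above it. Hence $\sum_j(\tilde z_{ij}-c_{ij})^+=(\sum_j\tilde z_{ij}-x_i)^+$ almost surely. This proves "$\ge$".

(c) Cauchy–Schwarz gives $M\le\sigma$. The identities $\mathbb E|\tilde z-\mu|=2\mathbb E(\mu-\tilde z)^+=2\mathbb E(\tilde z-\mu)^+$ give $M\le2\min\{\mu-a,b-\mu\}$. Thus $M\le2h$ always, and $M\le h$ when $h=\sigma$. ∎

### A.2. Proof of Proposition 1

*Independent demands.* For each period $t$ and each cell of $\mathcal H_t$, choose a joint law $\mathbb P^l_t$ for $\tilde z_t$ with admissible marginals. Let $J(x,\mathbb P)$ be the objective of (3) with $\Lambda^l_t(x^l_t)$ replaced by $\mathbb E_{\mathbb P^l_t}\ell^l_t(x^l_t,\tilde z_t)$.

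Since $x_t^l$ is constant on each cell of $\mathcal H_t$, the objective of (3) equals $\max_{\mathbb P}J(x,\mathbb P)$. By the minimax theorem, we can fix $\mathbb P$ with $\min_xJ(x,\mathbb P)=Z^{\rm P}$. Let $\mathbb Q\in\bar{\mathbb F}$ first draw the scenario $l$, and then draw $\tilde z_1,\dots,\tilde z_T$ independently from $\mathbb P^l_1,\dots,\mathbb P^l_T$.

Take any policy with finite expected cost under $\mathbb Q$. The diagonal of $f_t$ has no effect, so we may set it to zero. Use bars to denote conditional expectations given $l$.

The conditional law of $(\tilde z_1,\dots,\tilde z_{t-1})$ depends only on the cell of $\mathcal H_{t-1}$. Hence $\bar x^l_t$ is $(t-1)$-adapted, and $\bar x$ is feasible in (3). Averaging (2) gives $\|\bar x_1-S\|\le\langle w,f_0\rangle$ and

$$\|\bar x^l_{t+1}-\bar x^l_t-B\mu^l_t\|=\|B(\bar f^l_t-\bar y^l_t)\|\le\langle w,\bar f^l_t\rangle+\eta\sum_Er^l_{it}\bar y^l_{ijt}. \tag{7}$$

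The constraints (2) also imply $\sum_Er^l_{it}y_{ijt}\ge\ell^l_t(x_t,z_t)$. Given $l$, the stock $x_t$ is independent of $\tilde z_t$. Since $\ell^l_t$ is convex in $x$, Jensen's inequality gives

$$\mathbb E_{\mathbb P^l_t}\ell^l_t(\bar x^l_t,\tilde z_t)\le\sum_Er^l_{it}\bar y^l_{ijt}. \tag{8}$$

Adding (7) and $(1+\eta)$ times (8) over all periods and scenarios,

$$Z^{\rm P}\le J(\bar x,\mathbb P)\le\mathbb E_{\mathbb Q}C^{\rm move}+(1+2\eta)\,\mathbb E_{\mathbb Q}C^{\rm lost}.$$

The policy was arbitrary, so $Z^{\rm P}\le(1+2\eta)Z^*$.

*Persistent demands.* Sum the balance equations and use fleet return. This gives $B\sum_tz_t=B(\sum_ty_t-\sum_tf_t)$. By (1) and Assumption 1, every policy satisfies, on every sample path,

$$C\ \ge\ \Big\|B\sum_tz_t\Big\|\ \ge\ \sum_t\sum_{(i,j)\in E}z_{ijt}(\xi_j-\xi_i)\qquad\forall\,\xi\in\mathrm{Lip}. \tag{9}$$

Let $\tilde\xi$ attain (4) and be independent of the covariates. After multiplying it by an independent fair sign, we may assume that it is symmetric. In scenario $l$, set

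$$\tilde z_{ijt}=\mu^l_{ijt}+h^l_{ijt}\,\mathrm{sign}(\tilde\xi_j-\tilde\xi_i),\qquad\mathrm{sign}(0)=0.$$

This demand has mean $\mu$, has variance at most $h^2\le\sigma^2$, and lies in $[a,b]$. The resulting distribution therefore belongs to $\bar{\mathbb F}$.

Apply (9) with $\xi=\tilde\xi$ and take expectations. The terms containing $\mu$ vanish by symmetry, so

$$\mathbb EC\ge\sum_lp_l\sum_t\sum_Eh^l_{ijt}\,\mathbb E|\tilde\xi_j-\tilde\xi_i|\ge\frac1D\sum_lp_l\sum_t\sum_Ew_{ij}h^l_{ijt}\ge\frac V{\kappa D}.$$

The last step is Lemma 1(c). ∎

### A.3. Proof of Proposition 2

Let $x$ solve (3). Choose $\hat f_0\ge0$ and $t$-adapted flows $\hat f^l_t\ge0$ that attain the norms in (3). Choose $t$-adapted assignments $c^l_t$ that attain Lemma 1(b) at $x^l_t$.

Fix $\epsilon>0$. By Lemma 1(a), each demand has affine functions $y_{ijt}$ and $\gamma_{ijt}$ of its own pair $(z,u)$, with $t$-adapted coefficients, such that

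$$\begin{aligned}
y&\ge(z-c)^+\ \text{on }\mathcal W,&\qquad y(\mu,\sigma^2)&\le\lambda(c)+\epsilon,\\
\gamma&\ge(z-\mu)^+\ \text{on }\mathcal W,&\qquad\gamma(\mu,\sigma^2)&\le M/2+\epsilon.
\end{aligned}$$

Set both functions to zero outside $E$. Define $f_0=\hat f_0$ and

$$f_t=\hat f_t+y_t+(\gamma_t-z_t+\mu_t)+\gamma_t^\top .$$

The four terms are affine and nonnegative on the lifted support. The second sends an empty vehicle in place of each lost trip. The last two cancel the deviation of demand from its mean. Indeed,

$$B(z_t-y_t+f_t)=B(\mu_t+\hat f_t+\gamma_t+\gamma_t^\top)=B(\mu_t+\hat f_t)=x_{t+1}-x_t.$$

The stocks thus equal the targets identically, and all of (2) holds.

At $(z,u)=(\mu,\sigma^2)$, the cost of period $t$ is at most

$$\langle w,\hat f_t\rangle+\sum_E(r_{it}+w_{ij})\big(\lambda_{ijt}(c_{ijt})+\epsilon\big)+\sum_Ew_{ij}(M_{ijt}+2\epsilon).$$

Use $r_{it}+w_{ij}\le(1+\eta)r_{it}$, sum over periods and scenarios, and let $\epsilon\to0$. This gives $Z^{\rm LDR}\le Z^{\rm P}+V$.

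Under the target policy, the fare loss in period $t$ is exactly $\ell^l_t(x_t,z_t)$, whatever the service order. The subsequent move costs

$$\|x_{t+1}-x_t-B(z_t-y_t)\|\le\|x_{t+1}-x_t-B\mu_t\|+\langle w,|z_t-\mu_t|\rangle+\eta\,\ell^l_t(x_t,z_t).$$

Taking expectations under any $\mathbb Q\in\bar{\mathbb F}$ gives a total cost of at most $Z^{\rm P}+V$. ∎

### A.4. Proof of Theorem 2

List the pairs $i<j$ as $(i_t,j_t)$ for $t=1,\dots,T=\binom N2$. Write $w_t=w_{i_tj_t}$ and $d_t=e_{j_t}-e_{i_t}$, where $e_i$ is a unit vector. Then $\|d_t\|=w_t$.

By convexity, the random function in (4) may be restricted to the vertices of the polytope $\mathrm{Lip}\cap\{\xi_1=0\}$. So (4) is the value of a finite zero-sum game, and its maximum is attained. Take an optimal mixed strategy of the player who chooses the pair, and divide its $t$th entry by $w_t$. This gives numbers $h_t\ge0$ with

$$\sum_th_tw_t=1,\qquad\max_{\xi\in\mathrm{Lip}}\sum_th_t|\xi'd_t|=\frac1D. \tag{10}$$

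In period $t$, let demand from $i_t$ to $j_t$ have range $[0,2h_t]$ and $\mu=\sigma=h_t$. Let the reverse demand equal $h_t$, and let all other demands be zero. Set all fares to $w_{\max}/\eta$, and set $S_i=3\sum_th_t$ for every $i$. We can write $Bz_t=\varepsilon_th_td_t$ with $\varepsilon_t\in[-1,1]$.

*Optimal cost.* Serve all requests and move no empty vehicle until the end. Every stock stays at or above $2\sum_th_t$, so this is feasible. By (1) and (10), the cost is $\|\sum_t\varepsilon_th_td_t\|\le1/D$.

Here $V=1$, and the constant target $S$ shows that $Z^{\rm P}=0$. Proposition 1 therefore gives $Z^*=1/D$, and Proposition 2 gives $Z^{\rm LDR}\le1$.

*Separable policies.* Let the $\varepsilon_t$ be independent fair signs, which is an admissible distribution. On $\{-1,1\}^T$, every separable decision is affine in $\varepsilon$. Hence

$$F(\varepsilon):=\sum_{t=0}^Tf_t+\sum_{t=1}^Ty_t^\top=F^0+\sum_t\varepsilon_tF^t$$

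for fixed matrices $F^0,\dots,F^T$. Since $F(\varepsilon)\ge0$ for all signs, $F^0\ge\sum_t|F^t|$ entrywise.

Fleet return gives $BF(\varepsilon)=-\sum_t\varepsilon_th_td_t$, so $BF^t=-h_td_t$. It follows that $\langle w,|F^t|\rangle\ge h_tw_t$. By Assumption 1, $C\ge\langle w,F(\varepsilon)\rangle$. Therefore

$$\mathbb EC\ge\langle w,F^0\rangle\ge\sum_th_tw_t=1.$$

In particular, $Z^{\rm LDR}=1$.

*Target policies.* Targets are deterministic because $L=1$. Period $t$ costs at least

$$\|B(f_t-y_t)\|=\|x_{t+1}-x_t-\varepsilon_th_td_t\|.$$

By the triangle inequality, the average over the two signs is at least $h_tw_t$. Summing over $t$ gives $1$. ∎

### A.5. Proof of Proposition 3

(a) In a policy for the free problem, we may take $f_T=0$ and $y_T\le z_T$. Its final stock then lies in $\mathcal X$ and can be returned to $S$ at cost at most $Kw_{\max}$. Hence $Z^*\le Z^*_{\rm free}+Kw_{\max}$. Dropping a constraint gives $Z^{\rm LDR}_{\rm free}\le Z^{\rm LDR}$. Now apply Theorem 1.

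(b) Let $G$ be a graph with $n$ vertices, degrees $k_i$ and independence number $\alpha(G)$. Approximating $\alpha(G)$ within $n^{1-\epsilon}$ is NP-hard for every $\epsilon>0$ (Zuckerman 2007).

Place $N=2n$ regions at consecutive integers on a line. Vertex $i$ is located at $2i-1$ and holds $2k_i$ vehicles. Its depot is located at $2i$ and holds one vehicle. All fares equal $N$.

In period 1, each edge $\{i,j\}$ with $i<j$ generates two demands. The demand from $i$ to $j$ has range $[0,2]$ and $\mu=\sigma=1$. The demand from $j$ to $i$ equals one. In period 2, vertex $i$ has a deterministic demand of $k_i+1$ trips that end at $i$. We claim that

$$\alpha(G)/2\le Z^*_{\rm free}\le\alpha(G),$$

which proves (b).

For the upper bound, serve all requests in period 1. Let $o_i\le k_i$ be the net outflow from vertex $i$. Cover its period-2 shortage $(o_i-k_i+1)^+\le1$ from its depot, at unit cost.

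The total cost is convex in the random demands, so it is largest when each of them is $0$ or $2$. Such a demand vector orients every edge of $G$ in the direction of its net flow. The shortage at $i$ is one if all its edges point outward, and is zero otherwise. Vertices of the first kind form an independent set, so the cost is at most $\alpha(G)$.

For the lower bound, take a maximum independent set $I$ and an orientation in which all edges at $I$ point outward. Use this orientation or its reverse, each with probability one half. This distribution is admissible.

Under the first orientation, the period-2 stock in $I$ is at most $\sum_{i\in I}k_i$, plus the total volume moved between regions, plus the total volume lost in period 1. The period-2 demand in $I$ is $\sum_{i\in I}k_i+|I|$. So at least $|I|$ units are moved or lost in total. Each unit costs at least one, and the expected cost is at least $|I|/2$. ∎

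### A.6. Proof of Proposition 4

Let $\Gamma=\max_{\mathbb P\in\mathbb F_1}\mathbb E_{\mathbb P}\|B\tilde z\|$, and let $x^*$ solve (5). The proposed policy costs at most

$$2\|x^*-S\|+\sum_t\big(\|Bz_t\|+(1+\eta)\ell(x^*,z_t)\big).$$

Its expected cost is therefore at most $Z^1+T\Gamma$.

Draw one pair $(\tilde z,\tilde v)$ from a law attaining $\Gamma$, and repeat it in every period. By (9), $T\Gamma\le Z^*$.

Next, use the minimax theorem to choose $\mathbb P\in\mathbb F_1$ such that (5) keeps its value when the inner maximum is replaced by $\mathbb E_{\mathbb P}$. Draw the periods independently from $\mathbb P$. For any policy with finite expected cost, put $\bar x_t=\mathbb Ex_t$ and $\bar x_0=S$.

Jensen's inequality gives $\|B\,\mathbb E_{\mathbb P}\tilde z\|\le\Gamma$. The arguments for (7) and (8) then give

$$\sum_{t=0}^T\|\bar x_{t+1}-\bar x_t\|\le\mathbb EC^{\rm move}+\eta\,\mathbb EC^{\rm lost}+T\Gamma,\qquad\sum_{t=1}^T\mathbb E_{\mathbb P}\ell(\bar x_t,\tilde z)\le\mathbb EC^{\rm lost}.$$

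The points $\bar x_t$ form a closed tour through $S$. The first sum is thus at least $2\|\bar x_t-S\|$ for every $t$. Choose the period with the smallest term in the second sum, and use its $\bar x_t$ in (5). This yields $Z^1\le(1+2\eta)\mathbb EC+T\Gamma$.

Hence $Z^1+T\Gamma\le(1+2\eta)Z^*+2T\Gamma\le(3+2\eta)Z^*$. ∎

### A.7. Proof of Proposition 5

Omitting $y_t\le z_t$ is again harmless. Since $g_t\ge0$, any excess can be subtracted from both $y_{ijt}$ and $f_{ijt}$ without changing $g_t$.

Run an arbitrary policy on the admissible demands $z_t=\mu^l_t$. This produces $t$-adapted decisions $(\hat y_t,\hat f_t)$ and a final move $\hat f_{T+1}$. Their expected cost is at most the worst-case cost of the policy.

With $\gamma_t$ as in Appendix A.3, define the LDR

$$y_t=\hat y_t+\gamma_t,\qquad f_t=\hat f_t+\gamma_t-z_t+\mu_t,\qquad f_{T+1}=\hat f_{T+1}.$$

These decisions are nonnegative. The departures are $g_t=\mu_t-\hat y_t+\hat f_t$, exactly as in the deterministic run, so (6) holds. Each demand adds at most $(r_{ijt}+w_{ij})(M_{ijt}/2+\epsilon)$ to the cost. Hence $Z^{\rm LDR}\le Z^*+(R+1)V/2$.

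The last equation in (6), together with $r_{ijt}\ge w_{ij}$, implies (9). So the proof of $V\le\kappa DZ^*$ applies unchanged. ∎

### A.8. Proof of Proposition 6

Convert any vector $q$ indexed by origins into the matrix $(\alpha_{ijt}q_i)$ before applying $B$, transposing, or taking $\langle w,\cdot\rangle$. Replace the trip length $w_{ij}$ in $V$ by $\sum_j\alpha_{ijt}w_{ij}$. The arguments of Appendices A.2 and A.3 then apply, with persistent demands $\mu+h\,\mathrm{sign}(\sum_j\alpha_{ijt}(\tilde\xi_j-\tilde\xi_i))$.

It remains to construct one symmetric random $\tilde\xi\in\mathrm{Lip}$ such that, for every $i$ and every probability vector $\alpha$,

$$\mathbb E\Big|\sum_j\alpha_j(\tilde\xi_i-\tilde\xi_j)\Big|\ge\frac1{8\beta m}\sum_j\alpha_jw_{ij}, \tag{11}$$

where $\beta=O(\log N)$ and $m=1+\lceil\log_2(w_{\max}/w_{\min})\rceil$.

We use the following result of Bartal (1996). There is $\beta=O(\log N)$ such that, for every $\delta>0$, some random partition $P$ of $[N]$ has parts of diameter at most $\delta$ and keeps each given ball of radius $\delta/\beta$ within one part with probability at least $1/2$.

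Draw $\delta$ uniformly from $\{2^{k-1}w_{\min}:k=0,\dots,m-1\}$. Draw the partition $P$ at this scale, and give its parts independent fair signs $\varepsilon$. With $P(j)$ the part containing $j$, set

$$\tilde\xi_j=\tfrac12\,\varepsilon_{P(j)}\min\{\delta/\beta,\ \mathrm{dist}(j,[N]\setminus P(j))\}.$$

This function is symmetric in law. It is 1-Lipschitz within a part. It is also 1-Lipschitz across parts, since $|\tilde\xi_j|,|\tilde\xi_{j'}|\le w_{jj'}/2$ whenever $P(j)\ne P(j')$.

Suppose the ball around $i$ lies in $P(i)$. The coefficient of $\varepsilon_{P(i)}$ in $\sum_j\alpha_j(\tilde\xi_i-\tilde\xi_j)$ is then at least

$$\frac\delta{2\beta}\sum_{j\notin P(i)}\alpha_j\ \ge\ \frac\delta{2\beta}\sum_{j:\,w_{ij}>\delta}\alpha_j.$$

Averaging over this one sign shows that the expected absolute value is at least the coefficient. The event has probability at least $1/2$ at each scale. For each $j\ne i$, one of the $m$ scales lies in $[w_{ij}/2,\,w_{ij})$. Averaging over the scales gives (11). ∎
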